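\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{myprob}{\textbf{Problem}}
\newtheorem{mylemma}{\textbf{Lemma}}
\newtheorem{myprop}{\textbf{Proposition}}
\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand{\Bm}{\mathcal{B}}
\newcommand{\Lm}{\mathcal{L}}
\newcommand{\Vs}{\mathcal{V}}
\newcommand{\Tr}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf
A Short Convergence Proof for Robust DAC\\ over Connected Undirected Networks
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short convergence proof for the two $\tanh$-based dynamic average consensus (DAC) algorithms of Gudeta, Karimoddini, and Davoodi. One elementary lemma on the total error held by a set of agents covers both algorithms. On a fixed connected undirected graph with $N$ agents, and with a gain that exceeds an $\ell_1$ bound on the reference derivatives, the error of the first algorithm enters the set specified by those authors within an explicit time. The proof also lowers the factor $\sqrt{N\lambda_{\max}}$ in their steady-state bound to $1+\ln N$. The second algorithm has zero steady-state error for all signals with bounded derivatives under a matching condition that only complete graphs can meet. Some clauses of the original statements, including their ``only if'' parts, do not hold as printed. We show why, and we prove necessary and sufficient conditions on fixed graphs in their place.
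\end{abstract}

\section{Introduction}
In dynamic average consensus (DAC), each agent of a network measures its own time-varying signal and must track the mean of all the signals while talking only to its neighbors. Linear estimators do this with an error that depends on how fast the signals move \cite{spanos,freeman}. Protocols based on the sign function track signals with bounded derivatives exactly \cite{chen,george}, but they chatter when they are sampled.

The authors in \cite{gudeta} proposed two edge-based protocols that use $\tanh$ in place of the sign function. Their Theorem~1 states that the error of the first protocol enters an explicit compact set in finite time. Their Theorem~2 states that the error of the second protocol tends to zero. The analysis uses a quadratic Lyapunov function, a generalized-inverse identity, edgewise estimates, comparison functions, three sets assumed to be invariant, and LaSalle's theorem. We know of no other proof. Moreover, the central step for their Theorem~1, that one large edge disagreement makes the quadratic function decrease, fails on long paths (Section~\ref{sec:quad}).

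A different tool is available in load balancing. The authors in \cite{akk} proved stability under a cut condition by bounding the load of every vertex set by a function of its size. A set that reaches its bound is compared with the sets obtained by adding or deleting one vertex. The same kind of invariant is used for discrete diffusion in \cite{bfm}. Imbalance bounds proportional to $\log N$ divided by the edge expansion appear in \cite{ghosh}. In continuous time, sums of sorted states are used for consensus in \cite{hendrickx}, and clustering under saturating interactions is analyzed in \cite{aeyels,burger}.

In this paper, we turn the subset invariant of \cite{akk} into a Lyapunov function for the protocols of \cite{gudeta}. The invariant and the one-vertex comparison belong to that earlier work. Our contribution is to choose the thresholds as differences of harmonic numbers, which exactly matches the spectral lower bound on the size of a cut. One lemma then gives both convergence theorems. Its proof uses a Rayleigh quotient and the fact that $\tanh$ is odd, increasing, and concave on $[0,\infty)$.

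Compared with \cite{gudeta}, we assume no invariant sets, allow every slope $c>0$, and obtain a smaller error bound with an explicit entry time. The printed statements need corrections, all of which are justified in Section~\ref{sec:corr}. The radius must use a uniform bound on the reference derivatives and, if the graph switches, the worst graph. The entry time must be restated. The conditions $c\geq1$ and $\rho>\sup\norm{\dot z}_1$ are sufficient for a bounded error but not necessary. Finally, the matrix condition of the second theorem must be restricted to zero-sum vectors.

\section{Mathematical preliminaries and Problem formulation}
Let $\mathcal{G}(t)$ be a connected undirected graph on $\Vs=\{1,\dots,N\}$, $N\geq2$, with incidence matrix $\Bm(t)$ and Laplacian $\Lm(t)=\Bm(t)\Bm^\Tr(t)$. Parallel edges are allowed, so a bidirectional link may be listed once or in both directions. The graph is either fixed or piecewise constant with finitely many values. We usually omit the argument $t$. Let $\lambda_2$ and $\lambda_{\max}$ be the smallest positive and the largest eigenvalue of $\Lm$, and put
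\[
\lambda=\min_t\lambda_2(\Lm(t)),\qquad M=I_N-\tfrac1N\one_N\one_N^\Tr .
\]
For $S\subseteq\Vs$ and $v\in\mathbb{R}^N$, write $v_S=\sum_{i\in S}v_i$. Let $\partial S$ be the set of edges leaving $S$, each written as $(i,j)$ with $i\in S$ and $j\notin S$. We call $S$ \emph{proper} if $S\neq\emptyset$ and $S\neq\Vs$. The coordinate vectors are $e_i$, and $H_n=\sum_{k=1}^n1/k$ with $H_0=0$. The next bound is standard; see \cite{alon}.

\begin{mylemma}\label{lem:cut}
If $|S|=k$, then $|\partial S|\geq\lambda k(N-k)/N$.
\end{mylemma}
\begin{proof}
The indicator vector $v$ of $S$ satisfies $|\partial S|=v^\Tr\Lm v\geq\lambda\norm{Mv}_2^2=\lambda k(N-k)/N$.
\end{proof}

The reference signal $z(t)\in\mathbb{R}^N$ is Lipschitz, with $\norm{\dot z(t)}_1\leq\psi$ for a constant $\psi>0$. Unless $z$ is constant, one may take $\psi=\sup_{t\geq t_0}\norm{\dot z(t)}_1$. Both algorithms keep a state $\eta$ on the edges and output the estimate $\gamma=\Bm\eta+z$. The consensus error is
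\[
x=\gamma-\tfrac1N\one_N\one_N^\Tr z=\Bm\eta+Mz .
\]
Hence $x_\Vs=0$ and $\Bm^\Tr x=\Bm^\Tr\gamma$. By connectivity, every zero-sum vector is the initial error for some $\eta(t_0)$.

We assume that $\gamma$ does not jump when the graph switches. This is automatic for a fixed graph, and it is implicit in the error equation of \cite[eq.~(5)]{gudeta}. If a switch does cause a jump, the results can be restarted at that instant, because the initial error is arbitrary. For both algorithms, $x$ is then a locally Lipschitz solution of
\begin{equation}\label{eq:err}
\dot x=-\rho\Bm\tanh(c\Bm^\Tr x)+u,\qquad x_\Vs=0,
\end{equation}
where $\tanh$ acts on each entry and the input $u$ is bounded. Relations involving derivatives are meant almost everywhere.

\begin{myprob}\label{prob}
Bound $\norm{x(t)}_\infty$ for every initial error, and determine the parameters for which the error stays bounded or tends to zero.
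\end{myprob}

\section{Proposed analysis of robust DAC}
We first bound the solutions of (\ref{eq:err}), and then solve Problem~\ref{prob} for each algorithm by substituting its input $u$.

\begin{mylemma}\label{lem:main}
Let $\rho,c,d,b>0$, and let $x$ solve (\ref{eq:err}). Suppose that, at almost all times, every proper set $S$ satisfies
\begin{equation}\label{eq:hyp}
u_S\leq\rho\,m\tanh(cd/m)-b,\qquad m=|\partial S| .
\end{equation}
Then, for all $t\geq t_0$,
\begin{multline}\label{eq:bound}
\norm{x(t)}_\infty\leq\frac{H_{N-1}}{\lambda}\,d\\
+\max\left\{0,\ \tfrac12\norm{x(t_0)}_1-b(t-t_0)\right\}.
\end{multline}
Condition (\ref{eq:hyp}) holds whenever $u_S\leq\rho\tanh(cd)-b$.
\end{mylemma}
\begin{proof}
Put $a_k=\frac d\lambda(H_{N-k}-H_{k-1})$ for $1\leq k\leq N$, and
\[
W=\max_{S\subseteq\Vs}\left(x_S-a_1-\dots-a_{|S|}\right).
\]
The sequence $a_k$ decreases and $a_{N+1-k}=-a_k$. Its sum is therefore zero and its partial sums are nonnegative. So the sets $\emptyset$ and $\Vs$ give the value $0$, and $0\leq W\leq\max_Sx_S=\frac12\norm{x}_1$. The sets $\{i\}$ and $\Vs\setminus\{i\}$ give $|x_i|\leq a_1+W$, where $a_1=H_{N-1}d/\lambda$. Since $W$ is locally Lipschitz in $t$, (\ref{eq:bound}) follows once we show that $\dot W\leq-b$ at almost every time at which $W>0$.

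Fix such a time, at which $W$ is differentiable and (\ref{eq:err}) and (\ref{eq:hyp}) hold. Let $S$ attain the maximum. It is proper because $W>0$. Put $k=|S|$ and $m=|\partial S|$. Deleting $i\in S$ cannot raise the value, so $x_i\geq a_k$. Adding $j\notin S$ cannot raise it either, so $x_j\leq a_{k+1}$. By Lemma~\ref{lem:cut},
\[
x_i-x_j\geq\frac d\lambda\Big(\frac1{N-k}+\frac1k\Big)=\frac{dN}{\lambda k(N-k)}\geq\frac dm .
\]
The function $W-x_S$ is minimal at the chosen time, so $\dot W=\dot x_S$. When (\ref{eq:err}) is summed over $S$, the edges inside $S$ cancel. Thus
\begin{align*}
\dot W&=u_S-\rho\sum_{(i,j)\in\partial S}\tanh\big(c(x_i-x_j)\big)\\
&\leq u_S-\rho\,m\tanh(cd/m)\leq-b .
\end{align*}
For the last assertion, $m\geq1$ and concavity give $m\tanh(cd/m)\geq\tanh(cd)$.
\end{proof}

\subsection{Robust DAC algorithm I}
The first protocol \cite[eq.~(2)]{gudeta} is
\begin{equation}\label{eq:alg1}
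\dot\eta=-\rho\tanh(c\Bm^\Tr\gamma),\qquad\gamma=\Bm\eta+z .
\end{equation}
Its error solves (\ref{eq:err}) with $u=M\dot z$. For $\rho>\psi$, the radius of the set in \cite[Theorem~1]{gudeta} is the number $R$ given by
\begin{equation}\label{eq:R}
\begin{split}
\delta&=\frac1{2c}\ln\frac{\rho+\psi}{\rho-\psi},\\
R&=\delta\,\max_t\norm{(\Bm^\Tr)^+}_2\sqrt{N\lambda_{\max}/\lambda_2},
\end{split}
\end{equation}
where $(\cdot)^+$ is the Moore--Penrose inverse. For a fixed graph the maximum is superfluous.

\begin{theorem}\label{thm:one}
Let $\mathcal{G}(t)$ be connected and undirected, either fixed or switching without jumps of $\gamma$. Let $\norm{\dot z}_1\leq\psi<\rho$ and $c>0$. For every $\eta(t_0)$ and every $d>\delta$, the error of (\ref{eq:alg1}) satisfies (\ref{eq:bound}) with $b=\rho\tanh(cd)-\psi>0$. Hence it is uniformly ultimately bounded, and
\begin{equation}\label{eq:limsup}
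\limsup_{t\to\infty}\norm{x(t)}_\infty\leq\frac{H_{N-1}}{\lambda}\,\delta\leq\frac{1+\ln N}{\lambda}\,\delta .
\end{equation}
The choice $d=\delta\sqrt{2N}/H_{N-1}$ is admissible and gives
\begin{equation}\label{eq:time}
\norm{x(t)}_\infty\leq R\quad\text{for all }t\geq t^*=t_0+\frac{\norm{x(t_0)}_1}{2b}.
\end{equation}
\end{theorem}
\begin{proof}
We have $\rho\tanh(c\delta)=\psi$, so $b>0$. If $|S|=k$, then
\begin{equation}\label{eq:input}
u_S=\tfrac{N-k}{N}\,\dot z_S-\tfrac kN\,\dot z_{\Vs\setminus S}\leq\tfrac{\max\{k,N-k\}}{N}\,\psi\leq\psi .
\end{equation}
Lemma~\ref{lem:main} gives (\ref{eq:bound}), and letting $d\downarrow\delta$ gives (\ref{eq:limsup}).

It remains to compare constants. By Cauchy--Schwarz, $H_{N-1}^2\leq N\sum_{k\geq1}k^{-2}<2N$. So the stated $d$ exceeds $\delta$, and $\norm{x(t)}_\infty\leq\delta\sqrt{2N}/\lambda$ for $t\geq t^*$. This is at most $R$, because $\norm{(\Bm^\Tr)^+}_2=\lambda_2^{-1/2}$ and $\lambda_{\max}\geq2$ (take the Rayleigh quotient of $e_i-e_j$ for adjacent $i,j$).
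\end{proof}

The inequality $\rho>\psi$ is exactly what makes $\delta$ finite and positive, and in that sense it is necessary for Theorem~\ref{thm:one}. The exact gain threshold for a bounded error is as follows.

\begin{myprop}\label{prop}
Let the graph be fixed, connected, and undirected, and let $\rho,c>0$. The error of (\ref{eq:alg1}) is uniformly ultimately bounded for all signals with $\norm{\dot z}_1\leq\psi$ if and only if
\begin{equation}\label{eq:thr}
\rho\,|\partial S|>\psi\,(1-|S|/N)\quad\text{for every proper }S .
\end{equation}
\end{myprop}
\begin{proof}
Applied to $S$ and to its complement, (\ref{eq:thr}) gives $\rho m>\psi\max\{k,N-k\}/N$, where $k=|S|$ and $m=|\partial S|$. There are finitely many sets, so (\ref{eq:input}) yields (\ref{eq:hyp}) for a large $d$ and a small $b$. Lemma~\ref{lem:main} applies.

Conversely, let $S$ violate (\ref{eq:thr}), and take $\dot z=\psi e_i$ with $i\in S$. Then $u_S\geq\rho m$. If $\norm{x}_\infty\leq K$ at all times, then $\dot x_S\geq\rho m(1-\tanh(2cK))>0$, so $x_S$ is unbounded. This is a contradiction.
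\end{proof}

\subsection{Robust DAC algorithm II}
The second protocol \cite[eq.~(15)]{gudeta} is
\begin{equation}\label{eq:alg2}
\dot\eta=-\alpha\Bm^\Tr\dot z-\rho\tanh(c\Bm^\Tr\gamma),\quad\gamma=\Bm\eta+z .
\end{equation}
Its error solves (\ref{eq:err}) with $u=(M-\alpha\Lm)\dot z$. The input vanishes for all signals exactly when $\alpha\Lm=M$, that is, when $\alpha I-\Lm^+$ vanishes on zero-sum vectors. This condition determines $\Lm$, so we state the result for a fixed graph.

\begin{theorem}\label{thm:two}
Let the graph be fixed, connected, and undirected, and let $c>0$ and $\alpha,\rho\in\mathbb{R}$. The error of (\ref{eq:alg2}) tends to zero for every $\eta(t_0)$ and every signal with bounded derivative if and only if $\rho>0$ and $\alpha\Lm=M$.
\end{theorem}
\begin{proof}
If both conditions hold, then $u=0$. Lemma~\ref{lem:main} applies for every $d>0$ with $b=\rho\tanh(cd)$, so $x\to0$.

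Conversely, take $z(t)=tv$ with $v\in\mathbb{R}^N$. If $x\to0$, then $\dot x\to(M-\alpha\Lm)v$, and this limit must be zero because $x$ is bounded. Hence $\alpha\Lm=M$ and $u=0$. If $\rho\leq0$, then
$\frac{d}{dt}\norm{x}_2^2=-2\rho\,(\Bm^\Tr x)^\Tr\tanh(c\Bm^\Tr x)\geq0$,
so a nonzero initial error does not decay.
\end{proof}

No entry of $M$ is zero, so $\alpha\Lm=M$ forces the graph to be complete. With one edge per pair of agents, it means $\alpha=1/N$.

\section{Examples and comparison}
This section compares the results with those of \cite{gudeta} by direct calculation. Nothing in it is used in the proofs above. Each link is listed once.

\subsection{The nine-agent network}
The initial graph in the simulation of \cite{gudeta} is the $3\times3$ grid, which has $\lambda_2=1$ and $\lambda_{\max}=6$. Thus $R=\sqrt{54}\,\delta\approx7.35\,\delta$, while (\ref{eq:limsup}) gives $H_8\,\delta\approx2.72\,\delta$. The grid is not complete, so by Theorem~\ref{thm:two} no $\alpha$ gives zero steady-state error for all signals.

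\subsection{The quadratic Lyapunov function}\label{sec:quad}
Let $V=\frac12\norm{x}_2^2$. The proof in \cite{gudeta} asserts that $\dot V<0$ whenever $\norm{\Bm^\Tr x}_\infty>\delta$. Consider (\ref{eq:alg1}) on the path $1,2,\dots,N$ with $\dot z=\psi e_1$, and put $\vartheta_k=x_k-x_{k+1}$. Since $x_\Vs=0$, we have $x_1=\sum_k(1-k/N)\vartheta_k$. Therefore
\[
\dot V=\sum_{k=1}^{N-1}\vartheta_k\big(\psi(1-k/N)-\rho\tanh(c\vartheta_k)\big).
\]
Take $\vartheta_1=2\delta$ and $\vartheta_k=s$ for $k\geq2$, where $\rho\tanh(cs)=\psi/4$. Then
\[
\dot V\geq-2\rho\delta+s\psi\,\frac{(N-2)^2}{4N},
\]
which is positive for large $N$. Many edges with small disagreements outweigh the one edge with a large disagreement. In Lemma~\ref{lem:main} this cannot happen, since only the edges of one cut contribute and all of them help.

\subsection{Corrections to the printed statements}\label{sec:corr}
\emph{1) The signal bound.} In \cite{gudeta}, $\delta$ is written with $\norm{\dot z(t)}_1$ in place of $\psi$. For constant signals, that would require reaching $x=0$ in finite time. Uniqueness of solutions forbids this unless $x(t_0)=0$. For such signals, (\ref{eq:limsup}) with $\psi\downarrow0$ still gives $x\to0$.

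\emph{2) Switching graphs.} The maximum in (\ref{eq:R}) cannot be replaced by the current value. The path example above has an equilibrium with $\rho\tanh(c\vartheta_k)=\psi(1-k/N)$. There $x_1\geq\frac{\psi}{\rho c}\sum_k(1-k/N)^2$, which exceeds $\delta$ for large $N$. At an arbitrarily late time, add all missing links with zero internal state. The error is unchanged, but the radius for the complete graph is $\delta$.

\emph{3) The entry time.} The printed time is $t_0+(d_c-\epsilon)/b'$, under the hypothesis that $\{V\leq d_c\}$, $\{V\leq\epsilon\}$, and $\Lambda=\{\epsilon\leq V\leq d_c\}$ are invariant. The constant $b'$, called $b$ there, is defined only in the proof, as a positive lower bound for $-\dot V$ on $\Lambda$. No such bound exists if $\Lambda$ is invariant, since $V$ would become negative. We drop these hypotheses and use (\ref{eq:time}). If $V(t_0)\leq d_c$ and $\epsilon<d_c$, then $\norm{x(t_0)}_1\leq\sqrt{2Nd_c}$, so the printed time is valid with $b'=2b(d_c-\epsilon)/\sqrt{2Nd_c}$.

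\emph{4) Necessity.} Theorems~\ref{thm:one} and~\ref{thm:two} show that $c\geq1$ is not necessary. By Proposition~\ref{prop}, the error is bounded even when $\rho=\psi$. A graph with a leaf does require $\rho>\psi(1-1/N)$, so no gain below $\psi$ works on all graphs.

\emph{5) The matrix condition.} Theorem~2 of \cite{gudeta} asks for $\alpha I=\Lm^+$. Applying this to $\one_N$ gives $\alpha=0$ and then $\Lm^+=0$, which is impossible for $N\geq2$. The proof there uses only $\Bm^\Tr(\alpha I-\Lm^+)=0$. This is equivalent to our condition $\alpha\Lm=M$, as both say that every positive eigenvalue of $\Lm$ equals $1/\alpha$.

\section{Conclusion}
We derived both convergence theorems of \cite{gudeta}, with the corrections listed above, from one estimate on the flow across a cut. For connected undirected graphs and estimates without jumps, it gives the first algorithm an explicit entry time and a steady-state error of at most $H_{N-1}\delta/\lambda$ when $\rho>\psi$. For fixed graphs, it also leads to the exact gain threshold of the first algorithm and the exact condition for zero error of the second. We have not determined whether the factor $H_{N-1}$ can be replaced by a constant.

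\end{document}
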